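# A Simpler Proof for Distance Restricted Strong Manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Distance Restricted Strong Manipulation*, manipulators seek votes that make a given alternative a co-winner however each other vote is perturbed within a given Kendall-Tau radius. We give a simpler proof of the classification of this problem due to Anand and Dey. With one manipulator, the problem is polynomial-time solvable for scoring rules and maximin, and co-NP-hard for Copeland$^\alpha$ for every $\alpha\in[0,1]$, even if all radii are 3. A single counting argument solves it for $k$-approval, Bucklin and simplified Bucklin with any number of manipulators. For the two Bucklin rules, this answers a question of Anand and Dey. We also close a gap in the earlier proof for maximin.

| Voting rule | Manipulators | Complexity | Method in [AD19] | Method here |
|---|---|---|---|---|
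| Scoring rules | one | P | worst-case profiles, greedy | sorting (Theorem 1) |
| Maximin | one | P | greedy, incomplete test | greedy, matching (Theorem 2) |
| $k$-approval | any number | P | five vote types, maximum flow | counting (Theorem 3) |
| Simplified Bucklin | any number (previously one) | P | five vote types, greedy | the same (Theorem 3) |
| Bucklin | any number (previously one) | P | up to 65536 meta-types, greedy | the same (Theorem 3) |
| Copeland$^\alpha$ | one | co-NP-hard | exact cover, two layers of padding | exact cover, one layer (Theorem 4) |

*Table 1: Results and methods.*

## 1 Introduction

A voter who knows all the other votes can often compute a profitable lie by a greedy algorithm [BTT89]. Anand and Dey [AD19] asked what happens when each of those votes is known only up to a bounded number of adjacent swaps. In their Distance Restricted Strong Manipulation (DRSM) problem, the manipulation must succeed under every such perturbation. Their main result [AD19, Theorems 1–6] classifies DRSM for the common voting rules.

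**Motivation.** The five algorithms in [AD19] each come with their own description of the perturbations that are worst for the manipulators. For four of the rules, no such description is needed. Comparing two alternatives requires only their two positions, and a swap acts on these positions independently of the rest of the vote. Breadth-first search therefore finds everything relevant that a voter can do.

### 1.1 Contribution

We prove all six theorems, as summarized in Table 1. The results of [AD19] on weak manipulation and on a constant number of alternatives are separate, and we do not treat them.

- For scoring rules, the algorithm is one sort, and no shifting strategy has to be shown optimal.
- One short proof replaces the three proofs for $k$-approval, simplified Bucklin and Bucklin, and it allows any number of manipulators. For Bucklin, the bound on the dependence on the number $n$ of voters falls from $n^{2^{20}}$ to $n^4$.
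- For Copeland$^\alpha$, we place the gadget of [AD19] in a regular tournament, where all scores can be read off at once.
- For maximin, our proof is not shorter than the earlier one, but that one has a gap. Section 3.3 gives a counterexample to its safety test. It also shows that the maximin case contains the perfect matching problem, which explains our use of a matching algorithm.

### 1.2 Related Work

We know of no proof of these results other than [AD19]. The greedy step for maximin is due to Bartholdi et al. [BTT89]. Xia and Conitzer [XC11] compute necessary winners for partial votes by treating one rival at a time and, for maximin, guessing a worst opponent. Dey et al. [DMN18] solve strong manipulation in that model, including Bucklin with many manipulators. Shiryaev et al. [SYE13] study the robustness of winners under one global swap budget.

Our quotas extend those used for $k$-approval in [AD19]. Imber and Kimelfeld [IK20] tabulate achievable tuples of counts for Bucklin with partial votes. Davies et al. [DKNW11] turn position counts into votes by perfect matchings. The dummy alternatives in our reduction follow [Dey19, AD19], and regular tournaments are a familiar tool for Copeland [FHHR09]. None of the results of these papers is assumed below.

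## 2 Preliminaries

A *vote* is a linear order on a set $\mathcal A$ of $m\ge2$ alternatives, with position 1 at the top. We write $[m]=\{1,\dots,m\}$. For a profile of votes, $N(x,y)$ counts the votes with $x$ ahead of $y$, and $D(x,y)=N(x,y)-N(y,x)$ is the *margin*. We say that $x$ *beats* $y$ if $D(x,y)>0$. Let $S_j(x)$ count the votes with $x$ in the first $j$ positions, so that $S_0(x)=0$.

**Scoring rules.** Position $j$ earns $\alpha_j$ points, where $\alpha_1\ge\dots\ge\alpha_m$, and the highest total wins. As usual, this vector is given or computable in polynomial time. Under $k$-approval the score of $x$ is $S_k(x)$.

**Maximin.** The winners maximize $\min_{y\ne x}N(x,y)$, or equivalently $\min_{y\ne x}D(x,y)$.

**Copeland$^\alpha$.** An alternative earns 1 for each alternative it beats and $\alpha$ for each tie. The highest total wins.

**Bucklin rules.** Let $j^*$ be the least $j$ for which some $S_j(x)$ is a strict majority of the votes. Simplified Bucklin elects all $x$ for which $S_{j^*}(x)$ is a strict majority. Bucklin elects those maximizing $S_{j^*}(x)$.

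The *Kendall-Tau distance* from a vote $v$ to a vote $w$ is the number of pairs that $w$ reverses relative to $v$. It equals the least number of adjacent swaps turning $v$ into $w$.

**Definition 1 (DRSM).** The input consists of votes $v_1,\dots,v_n$, integer radii $\delta_1,\dots,\delta_n\ge0$, an alternative $c$, and a number $\ell\ge1$ of manipulators. A profile $Q=(w_1,\dots,w_n)$ is *admissible* if each $w_i$ is within distance $\delta_i$ of $v_i$. The question is whether some profile $M$ of $\ell$ votes *succeeds*, meaning that $c$ is among the winners of $(Q,M)$ for every admissible $Q$.

Alternatives other than $c$ are *rivals*, and $c$ *loses* if it is not among the winners. Transitivity gives the following.

**Observation 1.** *If $w$ reverses $\{x,z\}$, then for every $y$ between $x$ and $z$ in $v$ it also reverses $\{x,y\}$ or $\{y,z\}$. Thus reversing two alternatives $d$ positions apart reverses at least $d$ pairs.*

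We use three classical facts.

- **(F1)** The edges of an $\ell$-regular bipartite multigraph split into $\ell$ perfect matchings [Kön16].
- **(F2)** Given a graph with lower and upper degree bounds at its vertices, one can find in polynomial time a largest edge set obeying the bounds, or determine that none exists. This reduces to ordinary matching [Edm65, Gab83].
- **(F3)** Any antisymmetric table of even integers is the margin table of a profile with an even number of votes, constructible in time polynomial in $m$ and the largest entry [McG53]. Indeed, the votes $x\succ y\succ L$ and $\operatorname{reverse}(L)\succ x\succ y$ add 2 to $D(x,y)$ and affect no other pair.

## 3 Results

### 3.1 Algorithms for DRSM

The first lemma is all we need to know about the distance for scoring rules and the Bucklin rules.

**Lemma 1.** *For a rival $a$, let $R_i(a)$ be the set of pairs (position of $a$, position of $c$) in votes within distance $\delta_i$ of $v_i$. This set is computable in polynomial time.*

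*Proof.* Swapping positions $j$ and $j+1$ applies the transposition $(j\ \ j{+}1)$ to both entries of the pair, whatever the rest of the vote is. These moves define a graph on the $m(m-1)$ possible pairs. The set $R_i(a)$ is the ball of radius $\delta_i$ around the pair of $v_i$ in this graph, so breadth-first search finds it. ∎

**Theorem 1.** *DRSM with one manipulator is polynomial-time solvable for every scoring rule.*

*Proof.* Moving $c$ to the top of the manipulator's vote neither hurts $c$ nor helps a rival, so put $c$ first. The votes are perturbed independently, so the largest lead of $a$ over $c$ in an admissible profile is
$$\Delta(a)=\sum_{i=1}^n\ \max_{(p,q)\in R_i(a)}(\alpha_p-\alpha_q).$$
The vote succeeds exactly when every rival $a$ has a position $j$ with $\Delta(a)+\alpha_j\le\alpha_1$.

List the rivals in nondecreasing order of $\Delta$. If the inequality fails at position $j$, then each of the last $m-j+1$ rivals needs one of the last $m-j$ positions, so no vote succeeds. ∎

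For maximin, it matters which alternatives a rival passes. Fix rivals $a$ and $b$. The *gain* of a vote $w$ is the vector
$$g_w(x)=[a\succ_w x]-[c\succ_w b]\qquad(x\ne a),$$
where the brackets denote 0/1 truth values. The maximin score of $a$ exceeds that of $c$ exactly when, for some $b$, the total gain of all votes is positive in every coordinate.

We show that each voter has at most three relevant gains. Let $\mathbf 1_x$ be the unit vector of $x$, and let $*$ be a placeholder with $\mathbf 1_*=0$. To *raise $a$ by $r$* is to move it up $r$ places, stopping if it reaches the top.

**Lemma 2.** *Let $a\neq b$. Given a vote $v$ and a radius $\delta$, one can compute in polynomial time a vector $g$, elements $z,z'\in(\mathcal A\setminus\{a,b,c\})\cup\{*\}$, and a nonempty set $E\subseteq\{0,1,2\}$ with the following property. Put*
$$g^0=g,\qquad g^1=g^0+\mathbf 1_c-\mathbf 1_z,\qquad g^2=g^1+\mathbf 1_b-\mathbf 1_{z'}.$$
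*Each $g^e$ with $e\in E$ is the gain of a vote within distance $\delta$ of $v$, and the gain of every vote within that distance is coordinatewise at most one of them.*

*Proof.* Let $d$ be the position of $b$ minus the position of $c$ in $v$. If $d<0$ or $d>\delta$, then by Observation 1, raising $a$ by $\delta$ maximizes every coordinate. Take its gain as $g$, with $E=\{0\}$.

Otherwise put $r=\delta-d\ge0$. Gains are nonnegative when $b$ is ahead of $c$, and nonpositive otherwise. So it suffices to consider votes $w$ within distance $\delta$ that have $b\succ_w c$. Call a pair *inner* if it contains $b$ or $c$ and lies in the segment of $v$ from $c$ to $b$. By Observation 1, $w$ reverses at least $d$ inner pairs, and hence at most $r$ other pairs.

Say that $a$ *overtakes* $y$ if $y\succ_v a$ and $a\succ_w y$. List the predecessors of $a$ in $v$ other than $b,c$ as $y_1,y_2,\dots$, nearest first. Let $j$ be the largest index of an overtaken $y_j$, or 0 if there is none. Observation 1 gives $j$ reversed pairs avoiding $b$ and $c$, so $j\le r$.

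If $a\succ_v b$, move $c$ just behind $b$ and then raise $a$ by $r$. This puts $a$ ahead of $b,c,y_1,\dots,y_r$, so it maximizes every coordinate. Again take $E=\{0\}$.

The remaining case is
$$v:\quad \cdots\ c\ \ y_q\cdots y_{s+1}\ \ b\ \ y_s\cdots y_1\ \ a\ \cdots.$$
For each $t$ with $s\le t\le q$, we can move $b$ and $c$ toward and past each other in $d$ swaps so that the predecessors of $a$, nearest first, become
$$L_t=(y_1,\dots,y_t,\ c,\ b,\ y_{t+1},\dots).$$
Raising $a$ by $r$ then overtakes the first $r$ entries of $L_t$. We claim that for some $t$, these include everything overtaken in $w$. Of $b$ and $c$, those overtaken in $w$ are the first $f$ entries of $(c,b)$, for some $f\in\{0,1,2\}$.

- If $j>q$, Observation 1 for $\{y_j,a\}$ gives $j+2$ reversed non-inner pairs. So $j+2\le r$, and any $t$ works.
- If $j\le q$ and $f=0$, take $t=q$.
- If $j\le q$ and $f\ge1$, then $w$ reverses $f$ of the pairs $\{a,c\},\{a,b\}$. Adding the $j$ pairs found above gives $j+f\le r$. Adding instead a reversed pair $\{c,y_i\}$ or $\{y_i,a\}$ for each $i\le s$ gives $s+f\le r$. None of the pairs counted is inner. Take $t=\max(j,s)$.

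Finally, read $y_i$ as $*$ when $i$ is out of range. Ignoring $*$, the first $r$ entries of $L_t$ form the set
$$\{y_1,\dots,y_r\},\qquad \{y_1,\dots,y_{r-1},c\},\qquad\text{or}\qquad\{y_1,\dots,y_{r-2},c,b\},$$
according as $t\ge r$, $t=r-1$, or $t\le r-2$. Number these cases $0,1,2$, and let $E$ consist of those occurring for $s\le t\le q$. Take $z=y_r$ and $z'=y_{r-1}$. Let $g$ be the indicator vector of $y_1,\dots,y_r$ together with the alternatives behind $a$ in $v$. ∎

**Theorem 2.** *DRSM with one manipulator is polynomial-time solvable for maximin.*

*Proof.* We first test whether a rival $a$ can outscore $c$ when the manipulator's vote is fixed. Treat that vote as vote $n+1$, with radius 0, and try every rival $b$. If $b=a$, raising $a$ as far as allowed in every vote maximizes all gains, and we check this one profile.

For $b\ne a$, take $g_i,z_i,z_i',E_i$ from Lemma 2 for each vote, and put $G=\sum_i g_i$. We must choose $e_i\in E_i$ so that the total gain is positive. If $n_e$ votes choose $e$, this means that
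$$G(c)+n_1+n_2>0,\qquad G(b)+n_2>0,$$
and each $y\notin\{a,b,c\}$ is subtracted at most $G(y)-1$ times. It suffices to try every $n_1\in\{0,\dots,n+1\}$ and maximize $n_2$ subject to the last condition.

Form a graph with the following vertices and degree bounds:

- each $y\notin\{a,b,c\}$, of degree at most $G(y)-1$, and $*$, of unrestricted degree;
- a vertex $o$, of degree exactly $n_1$;
- for each vote $i$, vertices $u_i$ and $u_i'$, each of degree exactly 1.

Join $u_i$ to $z_i$. Join $u_i'$ to $u_i$ if $0\in E_i$, to $o$ if $1\in E_i$, and to $z_i'$ if $2\in E_i$. The edge chosen at $u_i'$ specifies $e_i$, and $u_iz_i$ is chosen exactly when $e_i\ge1$. So the feasible edge sets correspond to the choices under consideration and have size $(n+1)+n_1+n_2$. Fact (F2) completes the test.

Now we construct the manipulator's vote. As before, we may put $c$ first, and then its score does not depend on the rest of the vote. The score of a rival $a$ depends on this vote only through the set $B$ behind $a$, and is nondecreasing in $B$. Call $(a,B)$ *safe* if the test shows that $a$ cannot outscore $c$.

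While the set $X$ of unplaced rivals is nonempty, append any $a\in X$ for which $(a,X\setminus\{a\})$ is safe. If we finish, the vote succeeds. If we get stuck at $X$, then every vote with $c$ first fails, because its highest member $a$ of $X$ has all of $X\setminus\{a\}$ behind it. ∎

Under the next three rules, success means that each rival stays within a quota at each level.

**Theorem 3.** *DRSM with any number of manipulators is polynomial-time solvable for $k$-approval (for any $k$), simplified Bucklin and Bucklin.*

*Proof.* Let $h=\lfloor(n+\ell)/2\rfloor$. In the full election, $c$ loses exactly when $S_j(a)>T_j$ for some rival $a$ and some $j\in[m]$, where
$$T_j=\begin{cases}S_j(c)&\text{under $k$-approval, if }j=k,\\ h&\text{under simplified Bucklin, if }S_j(c)\le h,\\ \max(h,S_j(c))&\text{under Bucklin, if }S_{j-1}(c)\le h,\\ \infty&\text{otherwise.}\end{cases}$$
For $k$-approval this is the definition. For the Bucklin rules, the condition at $j=j^*$ is the definition. It cannot hold at $j<j^*$, and if it holds at $j>j^*$, then $S_{j^*}(c)\le h$, so $c$ loses.

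Each $T_j$ is nondecreasing in the counts of $c$, so we may assume that all manipulators put $c$ first. Then $T_j$ depends only on $Q$. Using superscripts for counts within $Q$ or $M$, we see that $M$ succeeds exactly when
$$S^M_j(a)\le\lambda(a,j):=\min_{Q\text{ admissible}}\bigl(T_j-S_j^Q(a)\bigr)\quad\text{for all rivals $a$ and all }j\in[m].\tag{1}$$

The quantity minimized depends only on the triple $(S^Q_j(a),S^Q_{j-1}(c),S^Q_j(c))$. Lemma 1 gives the at most eight contributions that each voter can make to this triple. Add the voters one at a time, keeping the set of attainable sums. This set has at most $(n+1)^3$ elements, so we obtain $\lambda(a,j)$ in $O(n^4)$ further steps.

Put $\mu(a,j)=\min\{\ell,\lambda(a,j),\dots,\lambda(a,m)\}$, which is nondecreasing in $j$. We claim that (1) can be met exactly when
$$\text{all }\mu(a,j)\ge0\qquad\text{and}\qquad\sum_{a\ne c}\mu(a,j)\ge\ell(j-1)\quad\text{for all }j\in[m].\tag{2}$$

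For necessity, the counts $S_j^M(a)$ are at most $\ell$ and nondecreasing in $j$, so (1) gives $0\le S_j^M(a)\le\mu(a,j)$. Their sum over the rivals is $\ell(j-1)$.

For sufficiency, take $j=2,\dots,m$ in turn and hand out $\ell$ copies of position $j$, so that each rival $a$ holds at most $\mu(a,j)$ copies of positions in total. By (2) there is always room. At the end, the $m-1$ rivals hold $\ell(m-1)$ copies, and none holds more than $\ell$, so each holds exactly $\ell$. The copies thus form an $\ell$-regular bipartite multigraph between the rivals and positions $2,\dots,m$. By (F1) it splits into $\ell$ perfect matchings. With $c$ placed first, these are votes satisfying (1).

The algorithm checks (2). ∎

### 3.2 Hardness of DRSM

We start from a tournament in which all scores are equal. The perturbations will leave only one way for $c$ to lose.

**Theorem 4.** *For every $\alpha\in[0,1]$, DRSM is co-NP-hard for Copeland$^\alpha$, even with one manipulator and all radii equal to 3.*

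*Proof.* In the NP-complete problem Exact Cover by 3-Sets [GJ79], we are given a set $U$ of size $K=3t\ge3$ and $s$ triples from $U$. The question is whether at most $t$ of the triples cover $U$. By repeating triples, assume that $s$ is even and $s\ge\max(t,4)$.

The *main* alternatives are the residues modulo $2K+1$. Consider the tournament with arcs from each $i$ to $i+1,\dots,i+K$. Put $c=0$, $z=1$ and $x=2$. Identify $U$ with $\{K+1,\dots,2K\}$, the set of alternatives with an arc into $c$.

For each triple $\{u_1,u_2,u_3\}$, create a *triple vote* beginning $c\succ u_1\succ u_2\succ u_3\succ z\succ x$. Using (F3), add votes so that
$$D(c,u)=0\quad(u\in U),\qquad D(z,x)=2(s-t)-2,$$
and every other arc of the tournament has margin $2s+2$. Counting the manipulator, the number of votes is odd and at least 5. There are no pairwise ties, so $\alpha$ plays no role.

In each vote, insert three new dummies $\bullet$ behind every main alternative, except that triple votes begin
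$$c\ u_1\ u_2\ u_3\ \bullet\bullet\bullet\ z\ \bullet\bullet\ x\ \bullet\bullet\bullet\ \cdots.$$
Append each dummy to the end of all votes other than its own.

By Observation 1, three swaps cannot reverse two alternatives separated by three dummies. So a dummy can be ahead of a main alternative only in its own vote and the manipulator's. Every main alternative therefore beats every dummy, and we may ignore the dummies when comparing scores.

Likewise, main alternatives can be reordered only in the $s$ triple votes. The perturbations and the manipulator together change their margins by at most $2s+1$, so the arcs of margin $2s+2$ persist. Hence:

- $c$ scores $K$ plus the number of $u\in U$ that it beats;
- $x$ scores $K+1$ if it beats $z$, and $K$ otherwise;
- every other main alternative scores at most $K$.

Thus $c$ loses exactly when every $u\in U$ beats $c$ and $x$ beats $z$.

Suppose that $t$ triples cover $U$. Lower $c$ by three places in their votes, and raise $x$ by three in the other $s-t$ triple votes. Then $D(c,u)\le-2$ for all $u\in U$ and $D(z,x)=-2$. So $c$ loses whatever the manipulator does.

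Conversely, let the manipulator put $c$ first and $x$ last, and suppose that $c$ loses for some admissible profile. Each $u\in U$ must pass $c$ in some vote, necessarily that of a triple containing $u$. Also, $x$ must pass $z$ in at least $s-t$ triple votes, which uses all three swaps in each of them. The remaining triples, at most $t$ in number, therefore cover $U$.

So a successful manipulation exists exactly when there is no exact cover. ∎

### 3.3 Two Observations on Maximin

This subsection is not needed for the theorems. It explains why we depart from [AD19, Theorem 2]. For each pair of rivals $a,b$, that proof tests a single profile. In every vote it moves $c$ down behind $b$ if the radius permits, and spends the remaining swaps on raising $a$.

**Observation 2.** *A manipulator's vote can make $c$ win in all these test profiles although no successful manipulation exists.*

*Proof.* Take alternatives $a,b,c,x$ and a vote $c\succ x\succ b\succ a$ of radius 3. Let $M$ be the same order. By (F3), add votes of radius 0 so that, including $M$,
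$$D(b,c)=2,\quad D(c,x)=6,\quad D(x,a)=D(a,b)=4,\quad D(a,c)=D(b,x)=0.$$
Suppose the first vote becomes $w$. In terms of margins, $c$ scores $-2-2[b\succ_w c]$, $a$ scores $-4+2[a\succ_w x]$, and $b$ and $x$ score at most $-4$. So $c$ loses exactly when $b\succ_w c$ and $a\succ_w x$.

Every test profile, for every pair of rivals, keeps $x$ ahead of $a$ in this vote, so $M$ passes. But $b\succ c\succ a\succ x$ is at distance 3 and makes $a$ outscore $c$. No other manipulator's vote helps, since $M$ already has $c$ first and $a$ last. ∎

**Observation 3.** *Perfect matching in general graphs reduces directly to the complement of maximin DRSM with one manipulator.*

*Proof.* Let the graph have a vertex set $V$ of size $2t\ge2$ and $s\ge t$ edges, with $s$ even (repeat edges if necessary). The alternatives are $V\cup\{a,b,c\}$. For each edge $xy$, create a vote of radius 5 beginning $c\succ y\succ x\succ b\succ a$. Put $L=10s$, and add votes of radius 0 so that
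$$D(c,b)=-L+2s-2,\quad D(a,b)=-L+2-2(s-t),\quad D(a,x)=-L\quad(x\in V).$$
Give margin $2L$ to the arcs of a directed cycle through $V\cup\{b\}$, and margin 0 to all other pairs.

Only $a$ can outscore $c$, and the worst opponent of $c$ is always $b$. The manipulator therefore does best to put $c$ first and $a$ last. By the proof of Lemma 2, we may assume that each edge vote puts $b$ ahead of $c$ and lets $a$ overtake $\{x,y\}$, $\{x,c\}$ or $\{c,b\}$. Then $c$ scores $-L-1$.

Now $a$ scores more exactly when it overtakes every vertex at least once and overtakes $b$ at least $s-t$ times. This is possible exactly when at most $t$ edges cover $V$, that is, when the graph has a perfect matching. ∎

## 4 Discussion and Future Work

Theorems 1 and 3 use the distance only through Lemma 1. They therefore hold for any model in which the votes vary independently and the attainable position pairs can be listed in polynomial time.

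Theorem 2 relies on more specific properties of the Kendall-Tau distance. It would be interesting to know whether it remains true when different swaps have different costs.
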